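# Joint Communication and Parameter Estimation in MIMO Channels with Separate Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Gaussian MIMO channel whose input carries data and lets a sensor estimate a random parameter that is fixed over the block. For a single encoder, Yılmaz, Lampel, Joudeh and Caire showed that Gaussian inputs describe the whole capacity-MSE trade-off, and that guaranteeing the MSE for every message costs no more than guaranteeing it on average. We prove that both conclusions can fail when groups of antennas are driven by separate deterministic encoders, and we find the exact loss in two regimes. We assume that the expected Cramér-Rao bound is asymptotically tight for positive definite input covariances, as it is in identifiable linear Gaussian models.

First, if the sensing-optimal covariance is unique, the capacity region at the smallest MSE is a time-division region, at every SNR. Second, for a user channel of full column rank, we determine the high-SNR sum capacity at every larger MSE up to a vanishing term. This covers two encoders with any sensing model, and any number of equal-sized encoders with an isotropic model. The two-encoder converse rests on a matrix form of the entropic Blaschke–Santaló inequality, which we prove for finite codebooks in Gaussian noise.

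## I. Introduction

In joint communication and sensing (JCAS), a codeword is also a probing waveform. Yılmaz *et al.* [1] determined the resulting trade-off for Gaussian MIMO channels with a fixed continuous parameter. Their sensing requirement applies to every codeword. They meet it with almost-constant covariance codes [2], whose codewords all have nearly the same empirical covariance, and they show that this restriction costs no rate. They conclude that the fixed-parameter model has no deterministic–random trade-off (DRT) in the sense of [3], and they propose multi-user extensions as future work.

*Goal and considered setting.* We ask how far these conclusions extend. We keep the channel, power constraint and sensing criterion of [1], but divide the antennas among encoders with independent messages. This describes an uplink or a distributed array whose signals are known to a central sensor. It also describes a single transmitter that codes its eigenmodes separately.

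*Maximal vs. average risk.* A single encoder can discard the few codewords that are bad for sensing. Separate encoders cannot discard a bad combination of codewords, because every combination can occur. Independent random codewords are typically almost orthogonal, but some pairs are not. The question is whether cleverly designed codebooks can avoid bad pairs at no cost.

*Overview and contribution.* We show that in general they cannot. All results assume asymptotic tightness of the expected Cramér-Rao bound (ECRB), as stated in Assumption 1.

- Theorem 1 gives the capacity region at the smallest MSE when the sensing-optimal covariance is unique. For estimation of the full response matrix with single-antenna encoders, the rate $\log\det(I+A)$ of [1] drops to exactly $\log(1+\operatorname{tr}A)$, where $A$ is the SNR matrix.
- Theorem 2 gives the rest of the curve at high SNR when the user channel has full column rank. It applies to two encoders, or to equal-sized encoders with an isotropic sensing model. A deterministic waveform combined with Gaussian codes is optimal.
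- Theorem 3 supplies the two-encoder converse. Two noisy codebooks can be coupled to produce every cross-covariance that certain Gaussians of the same entropies can produce.

*Related work.* The DRT was identified in [3] for parameters that are redrawn after a fixed number of symbols; see [4] for recent refinements. Multiple-access JCAS with i.i.d. states and expected distortion was studied in [5]. The closest formulation to ours is that of Zhang *et al.* [6], who relate the sensing error to the largest codeword correlation. Their converse concerns random Gaussian codebooks, whereas ours hold for all codes.

Lemma 3 adapts the polynomial argument behind Pisier's $K$-convexity bound [7, Ch. 2]. The entropic form of the Santaló inequality is due to Fathi [8]. We use the time-reversal coupling with which Courtade, Fathi and Mikulincer [9] reproved it. Matrix-valued entropy functionals have appeared before, e.g., in [10]. The new step here is a fixed-point normalization that turns the coupling into a statement about all cross-covariances at once. For more than two encoders we use the inequality conjectured by Kolesnikov and Werner [11] and proved by Nakamura and Tsuji [12]; see also [13].

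*Notation.* Logarithms are natural. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a random matrix $Y$ with $N$ columns, $\langle Y\rangle\triangleq\frac1N\mathbb E[YY^H]$. The symbol $\Xi$ denotes an independent matrix with i.i.d. $\mathcal{CN}(0,1)$ entries.

## II. Problem Setting

### A. Signal model

The input over $N$ channel uses is $X\in\mathbb C^{M\times N}$. The user and the sensor observe
$$Y=HX+\Omega,\qquad Z=G(\theta)X+\Upsilon .$$
The noise entries are independent, with laws $\mathcal{CN}(0,\sigma^2)$ and $\mathcal{CN}(0,\sigma_\upsilon^2)$ respectively. The matrix $H$ is fixed and known. The parameter $\theta$ is drawn once from a known prior.

The antennas form $K\ge2$ groups of sizes $m_1,\dots,m_K$. We split $X$ into row blocks $X_k$ and $H$ into column blocks $H_k$. Block-diagonal matrices always refer to this partition.

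### B. Encoding, decoding, and estimation

Encoder $k$ maps a uniform message $w_k\in\mathcal W_k$ deterministically to $X_k(w_k)$. The messages are independent. For every tuple $w=(w_1,\dots,w_K)$, the empirical covariance
$$\hat Q(w)\triangleq \tfrac1N X(w)X(w)^H$$
must have trace at most $P$.

The user decodes $w$ with average error probability $\varepsilon_N$. The sensor knows $X(w)$ and incurs the risk $\xi_N(w)=\mathbb E[\|\hat\theta-\theta\|^2\mid w]$. As in [1], the sensing risk is $\xi_N\triangleq\max_w\xi_N(w)$.

**Remark 1.** A fixed unitary precoder $V$ is covered by replacing $H$ and $G$ with $HV$ and $GV$. The groups then consist of streams.

### C. Asymptotic rate-MSE trade-off

**Definition 1.** The tuple $(R_1,\dots,R_K,\Delta)$ is achievable if some sequence of schemes satisfies
$$\varepsilon_N\to0,\qquad \liminf\tfrac1N\log|\mathcal W_k|\ge R_k\ \text{ for all }k,\qquad \limsup N\xi_N\le\Delta .$$
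We write $\mathcal R(\Delta)$ for the set of achievable rate tuples and $C_{\rm sep}(\Delta)$ for the largest sum rate. Averaging $\xi_N(w)$ over $w$, instead of maximizing, defines $C^{\rm av}_{\rm sep}(\Delta)$.

The set of achievable tuples is closed, by a diagonal argument.

## III. Main Results

### A. Preliminaries

Let
$$c(Q)\triangleq\log\det(I+\sigma^{-2}HQH^H),$$
and define $c_k$ in the same way with $H_k$. The Fisher information matrix and the ECRB are
$$[J(\theta|Q)]_{ij}=\tfrac{2}{\sigma_\upsilon^2}\operatorname{Re}\operatorname{tr}\big(\partial_jG(\theta)\,Q\,\partial_iG(\theta)^H\big),\qquad d(Q)\triangleq\mathbb E\operatorname{tr}J(\theta|Q)^{-1}.$$
The trace is $+\infty$ when $J$ is singular. The function $d$ is convex and non-increasing [1, Lemma 1], and $d(tQ)=d(Q)/t$ for $t>0$.

The minimum MSE depends on $X$ only through its empirical covariance $Q$ (see Appendix A). Denote it by $e_N(Q)/N$. We assume the following pointwise version of [1, Lemma 2] throughout.

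**Assumption 1.** For every $Q\succ0$, $e_N(Q)\to d(Q)<\infty$.

This holds if $G$ is linear and injective and the prior is Gaussian with covariance $\Sigma_\theta\succ0$. In that case $e_N(Q)=\operatorname{tr}(J(\theta|Q)+\Sigma_\theta^{-1}/N)^{-1}$.

Define the set of admissible covariances
$$\mathcal S_\Delta\triangleq\{Q\succeq0:\ \operatorname{tr}Q\le P,\ d(Q)\le\Delta\}.$$

**Lemma 1.** The set $\mathcal S_\Delta$ is compact and convex. Moreover:

1. $e_N$ is non-increasing and converges to $d$ uniformly on compact sets of positive definite matrices.
2. If $\limsup N\xi_N\le\Delta$, then $\delta_N\triangleq\max_w\min_{Q\in\mathcal S_\Delta}\|\hat Q(w)-Q\|\to0$.

The proof is in Appendix A. Let $\Delta_{\min}$ be the smallest $\Delta$ for which $\mathcal S_\Delta$ is nonempty. The single-encoder result [1, Theorem 1] is
$$C(\Delta)=\max_{Q\in\mathcal S_\Delta}c(Q).$$
The average-risk benchmark for separate encoders follows by standard arguments, given in Appendix B.

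**Proposition 1.** For $\Delta\ge\Delta_{\min}$,
$$C^{\rm av}_{\rm sep}(\Delta)=\max\{c(D):\ D\text{ block diagonal},\ 0\preceq D\preceq Q\text{ for some }Q\in\mathcal S_\Delta\}.$$

For block-diagonal $D\succeq0$, let $\mathcal E(D)$ be the set of positive semi-definite matrices with the same diagonal blocks as $D$. We call the sensing model *isotropic* if $d(UQU^H)=d(Q)$ for all unitary $U$.

### B. Results and insights

**Theorem 1.** Suppose that $\mathcal S_{\Delta_{\min}}=\{Q^\star\}$. For every $H$ and $\sigma>0$, the region $\mathcal R(\Delta_{\min})$ consists of the nonnegative rate tuples satisfying
$$R_k\le\tau_k\,c_k(D_k/\tau_k),\qquad k=1,\dots,K,\tag{1}$$
for some $\tau_k\ge0$ and $D_k\succeq0$ with $\sum_k\tau_k\le1$ and $\operatorname{diag}(D_1,\dots,D_K)\preceq Q^\star$. The bound in (1) is read as zero when $\tau_k=0$.

For $\Delta>\Delta_{\min}$, define
$$\begin{aligned}F(\Delta)\triangleq\max\ &\log\det D\\ \text{s.t. }&D\succ0\text{ block diagonal},\quad Q_0\succeq0,\\ &Q_0+\mathcal E(D)\subseteq\mathcal S_\Delta .\end{aligned}\tag{2}$$
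The problem is feasible because $\mathcal S_\Delta$ has an interior point, namely $(1-\alpha)Q+\frac{\alpha P}{2M}I$ with $Q\in\mathcal S_{\Delta_{\min}}$ and small $\alpha>0$.

**Theorem 2.** Let $\operatorname{rank}H=M$ and $\Delta>\Delta_{\min}$. Suppose that either

- (a) $K=2$, or
- (b) the sensing model is isotropic and $m_1=\dots=m_K=m$.

Then, as $\sigma\to0$,
$$C_{\rm sep}(\Delta)=\log\det(\sigma^{-2}H^HH)+F(\Delta)+o(1).\tag{3}$$
In case (b), $F(\Delta)=M\log(\rho P/M)$, where $\rho$ is the largest $r\in[0,1]$ such that
$$Q_r\triangleq\tfrac PM\big((1-r)I_K+r\mathbf 1\mathbf 1^T\big)\otimes I_m\in\mathcal S_\Delta .$$

Case (a) depends on the next result. Call a random $m\times N$ matrix a *noisy codebook* if it is the sum of a finitely valued random matrix and an independent matrix with i.i.d. $\mathcal{CN}(0,W)$ columns, where $W\succ0$.

**Theorem 3.** To the law of each zero-mean noisy codebook $Y$ one can assign a matrix $D(Y)\succ0$ with the following properties.

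1. $D(Y)\preceq\langle Y\rangle$ and $\log\det(\pi eD(Y))=h(Y)/N$.
2. Let $Y_1,Y_2$ be zero-mean noisy codebooks of sizes $m_1\times N$ and $m_2\times N$. For every $\Gamma\in\mathbb C^{m_1\times m_2}$ with $\|\Gamma\|\le1$, some coupling of their laws satisfies
$$\tfrac1N\mathbb E[Y_1Y_2^H]=D(Y_1)^{1/2}\,\Gamma\,D(Y_2)^{1/2}.$$

*1) Loss of multiplexing.* Under Theorem 1, the multiplexing gain at $\Delta_{\min}$ is at most $\max_k\operatorname{rank}H_k$. If $Q^\star\succ0$, both $C$ and $C^{\rm av}_{\rm sep}$ have multiplexing gain $\operatorname{rank}H$ there. Since the achievable set is closed, any strict gap at $\Delta_{\min}$ persists on an interval of $\Delta$.

*2) Trade-off.* In (2), $D$ is the covariance of the data and $Q_0$ is that of a deterministic waveform. The constraint protects the sensor against every correlation between the data signals that their covariances permit. This looks wasteful, since one could try to design codebooks with smaller correlations. Theorem 2 shows that such designs gain nothing at high SNR. A DRT therefore appears even though the parameter is fixed.

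*3) Relation to the Santaló inequality.* Take $m_1=m_2=m$ and $D(Y_1)=D(Y_2)=I$. For invertible $\Lambda$, Fathi's inequality [8] gives a coupling with
$$\tfrac1N\operatorname{Re}\mathbb E\operatorname{tr}(\Lambda^HY_1Y_2^H)\ge m|\det\Lambda|^{1/m}.$$
Theorem 3 improves the right-hand side to $\|\Lambda\|_*$, with one normalization serving all $\Lambda$. This is what lets us treat an arbitrary convex set $\mathcal S_\Delta$.

## IV. Proof of Theorem 1

### A. Achievability

One construction gives all our inner bounds.

**Lemma 2.** Take finitely many $\tau_i>0$ with $\sum_i\tau_i\le1$, block-diagonal $D^{(i)}\succeq0$, and $Q_0\succeq0$ such that
$$Q_0+\sum_i\mathcal E(D^{(i)})\subseteq\mathcal S_\Delta .$$
Let $r^{(i)}$ lie in the multiple-access rate polytope of the input $\mathcal{CN}(0,D^{(i)}/\tau_i)$. Then $\sum_i\tau_ir^{(i)}\in\mathcal R(\Delta)$. In particular,
$$C_{\rm sep}(\Delta)\ge\sum_i\tau_i\,c(D^{(i)}/\tau_i).$$

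*Proof.* Fix $\alpha\in(0,\frac12)$ and give slot $i$ a length of $\tau_iN-O(1)$. In this slot, draw i.i.d. Gaussian codebooks with covariance $(1-2\alpha)D^{(i)}/\tau_i$. Replace by zero every codeword that violates
$$X_kX_k^H\preceq(1-\alpha)ND^{(i)}_k .\tag{4}$$
By the law of large numbers, a given codeword is replaced with vanishing probability. The multiple-access coding theorem [14, Ch. 4] therefore still applies.

Append $M$ channel uses to the slot, with $m_k$ of them reserved for encoder $k$. There it sends the square root of the slack in (4). The Gram matrix of the extended slot then lies in $(1-\alpha)N\mathcal E(D^{(i)})$ for every $w$.

In $M$ final channel uses, send the fixed matrix $\sqrt N\big((1-\alpha)Q_0+\frac{\alpha P}MI\big)^{1/2}$. Then
$$\hat Q(w)\in(1-\alpha)\mathcal S_\Delta+\tfrac{\alpha P}MI\qquad\text{for all }w .$$
The power constraint holds, and Lemma 1 gives $\limsup N\xi_N\le\Delta/(1-\alpha)$. Now let $\alpha\to0$. ∎

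To obtain (1), use one slot for each encoder with $\tau_k>0$, and let $D_k$ be the only nonzero block of $D^{(k)}$. Then $\mathcal E(D^{(k)})=\{D^{(k)}\}$, so $Q_0=Q^\star-\sum_kD^{(k)}$ is admissible.

### B. Almost orthogonal codebooks

Exactly orthogonal codebooks occupy orthogonal subspaces. Inner products of size $o(N)$, however, place no restriction on the spans. We show that they do restrict the estimation error covariances.

For a random row vector $x\in\mathbb C^N$ and $s>0$, let $u=\sqrt s\,x+g$ with $g\sim\mathcal{CN}(0,I_N)$ independent of $x$. Define
$$\mu(u)\triangleq\mathbb E[x|u],\qquad S(x)\triangleq\mathbb E\big[(x-\mu(u))^H(x-\mu(u))\big]\in\mathbb C^{N\times N}.$$

**Lemma 3.** Let $x$ and $x'$ take values in finite sets $\mathcal A$ and $\mathcal A'$ of vectors with squared norm at most $bN$. Suppose that $|a'a^H|\le\delta N$ for all $a\in\mathcal A$ and $a'\in\mathcal A'$. Then, for every integer $n\ge1$,
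$$s\operatorname{tr}\big(S(x)S(x')\big)\le2n(\delta+2^{-n}b)N .$$

*Proof.* Write $S=S(x)$ and $S'=S(x')$. By the orthogonality principle,
$$0=\mathbb E[u^H(x-\mu(u))]=\sqrt s\,S-\mathbb E[g^H\mu(u)].$$
Let $\zeta$ be uniform on the unit circle, and put
$$f(g)\triangleq\mathbb E_{x,\zeta}\big[\bar\zeta\,\mu(\sqrt s\,x+\zeta g)\big].$$
The values of $f$ lie in the absolutely convex hull of $\mathcal A$, and $\mathbb E[g^Hf(g)]=\sqrt s\,S$. Since $f(\mathrm ig)=\mathrm if(g)$, we also have $\mathbb E[g^Tf(g)]=0$. Thus, in the Hermite expansion $f=\sum_\ell f_\ell$, the linear term is $f_1(g)=\sqrt s\,gS$. Define $f'$ likewise from $x'$.

Let $\tilde g$ be an independent copy of $g$. For $z\in[-1,1]$, Mehler's formula gives
$$\varphi(z)\triangleq\operatorname{Re}\mathbb E\big[f(g)\,f'(zg+\sqrt{1-z^2}\,\tilde g)^H\big]=\sum_{\ell\ge0}\varphi_\ell z^\ell,$$
where $\varphi_\ell=\operatorname{Re}\mathbb E[f_\ell(g)f'_\ell(g)^H]$. In particular, $\varphi_1=s\operatorname{tr}(SS')$. Cauchy–Schwarz gives $\sum_\ell|\varphi_\ell|\le bN$. The inner-product bound extends to absolutely convex hulls, so $|\varphi(z)|\le\delta N$.

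It follows that the polynomial $p(z)=\sum_{\ell\le n}\varphi_\ell(z/2)^\ell$ is bounded by $(\delta+2^{-n}b)N$ on $[-1,1]$. Bernstein's inequality states that $|p'(0)|\le n\max_{[-1,1]}|p|$. Since $p'(0)=\varphi_1/2$, the claim follows. ∎

### C. Converse

Consider schemes achieving $(R_1,\dots,R_K,\Delta_{\min})$. By Lemma 1, $\|\hat Q(w)-Q^\star\|\le\delta_N\to0$ for all $w$.

Let $\bar X_k=X_k-\mathbb EX_k$ and $D_k=\langle\bar X_k\rangle$. Since the messages are independent,
$$\operatorname{diag}(D_1,\dots,D_K)=\mathbb E\hat Q-\tfrac1N(\mathbb EX)(\mathbb EX)^H\preceq Q^\star+\delta_NI.\tag{5}$$

*1) Dividing the dimensions.* Each row of $\bar X_k$ has squared norm at most $4NP$. The inner product of two given rows of $X$ is always within $N\delta_N$ of a constant. If the rows belong to different encoders, this remains true after either or both are replaced by their means. The centered rows therefore have inner product at most $4N\delta_N$ in modulus, for all pairs of messages.

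Fix $s,\eta>0$ and set
$$U_k=\sqrt s\,\bar X_k+\Xi,\qquad E_k=\bar X_k-\mathbb E[\bar X_k|U_k],\qquad S_k=\mathbb E[E_k^HE_k].$$
Extra observations reduce an error covariance. Hence $S_k\preceq\sum_xS(x)$, where $x$ runs over the rows of $\bar X_k$. Apply Lemma 3 to each pair of rows, and let first $N\to\infty$ and then $n\to\infty$. This gives
$$\operatorname{tr}(S_kS_l)=o(N),\qquad k\ne l .$$

Let $\Pi_k$ project onto the eigenvectors of $S_k$ with eigenvalue above $\eta$, and put $\tau_k=\operatorname{tr}\Pi_k/N$. Since $\Pi_k\preceq S_k/\eta$, we have $\operatorname{tr}(\Pi_k\Pi_l)=o(N)$ for $k\ne l$. By Cauchy–Schwarz,
$$\Big(\sum_k\tau_k\Big)^2\le\frac1N\operatorname{tr}\Big[\Big(\sum_k\Pi_k\Big)^2\Big]=\sum_k\tau_k+o(1).$$
Therefore $\limsup\sum_k\tau_k\le1$.

*2) Rate.* Give the decoder all messages except $w_k$. Fano's inequality yields
$$\begin{aligned}(1-\varepsilon_N)\log|\mathcal W_k|-\log2&\le \mathrm I(X_k;U_k)+\mathrm I(X_k;H_kX_k+\Omega\mid U_k)\\&\le sNP+h(H_kE_k+\Omega)-h(\Omega).\end{aligned}\tag{6}$$

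Let $v_1,\dots,v_N$ be an orthonormal eigenbasis of $S_k$, and let $L_j=\mathbb E[E_kv_jv_j^HE_k^H]$. Then $\operatorname{tr}L_j$ is the eigenvalue belonging to $v_j$, and $\sum_jL_j=\mathbb E[E_kE_k^H]\preceq ND_k$. The noise is still white in this basis. The Gaussian entropy bound and the concavity of $c_k$ give
$$h(H_kE_k+\Omega)-h(\Omega)\le\sum_jc_k(L_j)\le N\tau_kc_k(D_k/\tau_k)+N\eta\|H\|^2/\sigma^2.\tag{7}$$
The last term accounts for the indices with $\operatorname{tr}L_j\le\eta$.

Pass to a subsequence along which all $\tau_k$ and $D_k$ converge. The function $\tau c_k(D/\tau)$ is continuous, also at $\tau=0$. By (5)–(7), the limits satisfy the constraints of Theorem 1, and (1) holds up to the additive term $sP+\eta\|H\|^2/\sigma^2$. Letting $s,\eta\to0$ and using compactness again completes the proof. ∎

## V. Proofs of Theorems 2 and 3

### A. Proof of Theorem 3

*1) An entropy matrix.* Let $Y$ be a zero-mean noisy codebook. Let $B_t$, $t\in[0,1]$, be a Brownian motion in $\mathbb C^{m\times N}$ with $B_1$ distributed as $\Xi$. We use Föllmer's process (see [15]), which solves
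$$dY_t=v_t\,dt+dB_t,\qquad Y_0=0,$$
with drift $v_t=u_t(Y_t)$ given by
$$u_t(y)=\frac{\mathbb E[\,Y\mid tY+\sqrt{t(1-t)}\,\Xi=y\,]-y}{1-t}.$$
We need two of its standard properties. The pair $(Y_t,Y_1)$ has the law of $(tY+\sqrt{t(1-t)}\,\Xi,\,Y)$, and
$$\mathbb E\int_0^1\|v_t\|_F^2\,dt=D_{\rm KL}(Y\|\Xi)=\mathbb E\|Y\|_F^2+mN\log\pi-h(Y).\tag{8}$$

Because $Y$ is a finite Gaussian mixture with a common nonsingular covariance, $u_t$ is the gradient of a quadratic function plus a log-sum-exp of affine functions. The coefficients are continuous on $[0,1]$, so $u_t$ is Lipschitz uniformly in $t$. The solution is therefore strong, and $v_t$ is a function of $(B_r)_{r\le t}$. Also, $\mathbb Ev_t=0$ because $\mathbb EY=0$.

Define
$$V(Y)\triangleq\int_0^1\langle v_t\rangle\,dt,\qquad\Phi(Y)\triangleq\langle Y\rangle-I-V(Y).$$
By (8),
$$\operatorname{tr}\Phi(Y)=h(Y)/N-m\log(\pi e).\tag{9}$$

Let $\Sigma_Y(s)=\big\langle Y-\mathbb E[Y|\sqrt s\,Y+\Xi]\big\rangle$. Since $(1-t)v_t=\mathbb E[Y_1-Y_t|Y_t]$, the law of total covariance gives
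$$(1-t)^2\langle v_t\rangle=(1-t)^2\langle Y\rangle+t(1-t)I-\Sigma_Y\big(\tfrac t{1-t}\big).$$
Substituting $s=t/(1-t)$, we obtain
$$\Phi(Y)=\int_0^\infty\Big(\Sigma_Y(s)-\frac{I}{1+s}\Big)ds.\tag{10}$$

*2) Normalization.* We claim that $\Phi(e^AY)=0$ for some Hermitian $A$. Choose $0<\nu\le b$ with $W\succeq\nu I$ and $\langle Y\rangle\preceq bI$. For every Hermitian $A$,
$$(\nu^{-1}e^{-2A}+sI)^{-1}\preceq\Sigma_{e^AY}(s)\preceq(b^{-1}e^{-2A}+sI)^{-1}.\tag{11}$$
The upper bound comes from a linear estimator. For the lower bound, reveal all of $Y$ except an independent Gaussian component with column covariance $\nu I$.

Inserting (11) into (10) gives
$$2A+(\log\nu)I\preceq\Phi(e^AY)\preceq2A+(\log b)I .$$
The map $A\mapsto A-\frac12\Phi(e^AY)$ therefore sends every Hermitian matrix into the compact convex set
$$\{A:\ -\tfrac12(\log b)I\preceq A\preceq-\tfrac12(\log\nu)I\}.$$

This map is continuous. The posterior mean of the Gaussian mixture is continuous in $A$ and grows at most linearly in the observation, locally uniformly in $A$. So $\Sigma_{e^AY}(s)$ is continuous in $A$, and (11) justifies dominated convergence in (10). Brouwer's fixed-point theorem now proves the claim.

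Fix such an $A$ and set $D(Y)=e^{-2A}$. Then $\langle e^AY\rangle=I+V(e^AY)\succeq I$, so $D(Y)\preceq\langle Y\rangle$. By (9), $h(e^AY)=mN\log(\pi e)$. Since $h(e^AY)=h(Y)+2N\operatorname{tr}A$, property 1 follows.

*3) Coupling.* For property 2, we may normalize both matrices so that $\Phi(Y_1)=\Phi(Y_2)=0$. By symmetry, assume $m_1\le m_2$. Write any $\Lambda\in\mathbb C^{m_1\times m_2}$ in polar form $\Lambda=\Lambda_+U$, with $\Lambda_+\succeq0$ and $UU^H=I$.

Following [9], we run the two processes in opposite time directions. Let $B$ be a Brownian motion in $\mathbb C^{m_2\times N}$. Generate $Y_1$ from the Brownian motion $UB_t$, with drift $v_t$. Generate $Y_2$ from the Brownian motion $B_1-B_{1-t}$, with drift $v'_t$. The Brownian terms cancel in the difference:
$$Y_1-UY_2=\int_0^1(v_t-Uv'_{1-t})\,dt .$$
The drift $v_t$ depends on the increments of $B$ over $[0,t]$, and $v'_{1-t}$ depends on those over $[t,1]$. They are thus independent, and both have mean zero. Jensen's inequality gives
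$$\langle Y_1-UY_2\rangle\preceq V(Y_1)+UV(Y_2)U^H=\langle Y_1\rangle+U\langle Y_2\rangle U^H-2I .$$
With $\Gamma'=\frac1N\mathbb E[Y_1Y_2^H]$, this says that $\Gamma'U^H+U\Gamma'^H\succeq2I$. Hence
$$\operatorname{Re}\operatorname{tr}(\Lambda^H\Gamma')=\operatorname{Re}\operatorname{tr}(\Lambda_+\Gamma'U^H)\ge\operatorname{tr}\Lambda_+=\|\Lambda\|_* .$$

The cross-covariances of all couplings form a convex set. It is compact because the couplings are weakly compact and $Y_1Y_2^H$ is uniformly integrable. We have shown that its support function dominates the nuclear norm. It therefore contains the unit ball of the spectral norm. ∎

### B. Achievability of Theorem 2

Lemma 2 with a single slot gives, for every $\sigma$,
$$C_{\rm sep}(\Delta)\ge\log\det(\sigma^{-2}H^HH)+F(\Delta).\tag{12}$$

In case (b), $\mathcal S_\Delta$ is convex and unitarily invariant. Averaging and monotonicity show that it contains $\frac PMI$, so $\rho$ is well defined. It is positive for $\Delta>\Delta_{\min}$ by continuity of $d$ at $\frac PMI$.

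Every $E\in\mathcal E(I)$ satisfies $0\preceq E\preceq KI$ and $\operatorname{tr}E=Km$. Thus $E/K$ is a convex combination of projectors of rank $m$. Each such projector is unitarily equivalent to $\frac1K\mathbf 1\mathbf 1^T\otimes I_m$. It follows that
$$\tfrac PM\big((1-\rho)I+\rho\,\mathcal E(I)\big)\subseteq\mathcal S_\Delta,\tag{13}$$
and so $F(\Delta)\ge M\log(\rho P/M)$.

### C. Converse of Theorem 2

The zero-forcing output $\tilde Y=(H^HH)^{-1}H^HY=X+\tilde\Omega$ is a sufficient statistic. Its noise columns have covariance $W=\sigma^2(H^HH)^{-1}$. Put $\kappa=\operatorname{tr}W/P$, which tends to zero with $\sigma$. Fano's inequality and subadditivity of entropy give
$$\sum_kR_k\le\log\det(\sigma^{-2}H^HH)+\limsup_{N\to\infty}\frac1N\sum_kh(\tilde Y_k)-M\log(\pi e).\tag{14}$$

*1) Two encoders.* Apply Theorem 3 to $\bar Y_k=\tilde Y_k-\mathbb E\tilde Y_k$, and set
$$D=\operatorname{diag}\big(D(\bar Y_1),D(\bar Y_2)\big),\qquad Q_0=\tfrac1N(\mathbb EX)(\mathbb EX)^H+\operatorname{diag}\big(\langle\bar Y_1\rangle,\langle\bar Y_2\rangle\big)-D .$$
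Property 1 gives $Q_0\succeq0$ and
$$\frac1N\sum_kh(\tilde Y_k)-M\log(\pi e)=\log\det D .$$
The off-diagonal blocks of the matrices in $\mathcal E(D)$ are exactly those in property 2. Every matrix in $Q_0+\mathcal E(D)$ therefore equals $\langle\tilde Y\rangle$ under some coupling of $\tilde Y_1$ and $\tilde Y_2$.

Extend this coupling by drawing each $X_k$ from its conditional law given $\tilde Y_k$. The codewords are now dependent, but every pair of them is still the input for some message tuple. Hence $\langle X\rangle$ is a convex combination of the matrices $\hat Q(w)$, and it lies within $\delta_N$ of $\mathcal S_\Delta$. Moreover,
$$\|\langle\tilde Y\rangle-\langle X\rangle\|\le\tfrac1N\mathbb E\big[2\|X\|_F\|\tilde\Omega\|_F+\|\tilde\Omega\|_F^2\big]\le P(2\sqrt\kappa+\kappa).$$

Let $F_\delta(\Delta)$ be the value of (2) when $\mathcal S_\Delta$ is replaced by its closed $\delta$-neighborhood. By (14), for every $\delta>P(2\sqrt\kappa+\kappa)$,
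$$C_{\rm sep}(\Delta)\le\log\det(\sigma^{-2}H^HH)+F_\delta(\Delta).$$
As $\delta\to0$, the optimal pairs $(Q_0,D)$ stay bounded, with $\log\det D\ge F(\Delta)$. Since $\mathcal E(D)=D^{1/2}\mathcal E(I)D^{1/2}$, their limit points are feasible for (2). Thus $F_\delta(\Delta)\to F(\Delta)$, which proves case (a).

*2) Isotropic models.* We use the following theorem of Nakamura and Tsuji [12]. If $f_1,\dots,f_K$ are nonnegative, even and integrable on $\mathbb R^n$, and
$$\prod_kf_k(u_k)\le\exp\Big(-\frac1{K-1}\sum_{k<l}u_k\cdot u_l\Big)\quad\text{for all }u_1,\dots,u_K,$$
then $\prod_k\int f_k\le(2\pi)^{nK/2}$.

Let $\beta(Q)=\frac1{K-1}\sum_{k\ne l}\operatorname{tr}Q_{kl}$, where $Q_{kl}$ are the blocks of $Q$. We first show that $\beta(Q)\le\rho P$ on $\mathcal S_\Delta$. Suppose $\beta(Q)>0$. Average $Q$ over block permutations and over conjugation by $I_K\otimes U$ with $U$ unitary. Then add a multiple of $I$ to raise the trace to $P$. The result lies in $\mathcal S_\Delta$ and equals $Q_r$ with $r=\beta(Q)/P$. Hence $r\le\rho$.

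The quadratic form $q(X)=\beta(XX^H)$ has operator norm one. Changing the signs of row blocks is a unitary operation. Therefore, for all codewords and all signs,
$$q(\pm X_1,\dots,\pm X_K)\le N(\rho P+M\delta_N).$$
Let $r_k(y)$ be the Frobenius distance from $y$ to the nearest matrix $\pm X_k(w_k)$. Define the even function
$$\psi_k(y)=\tfrac NK\big(\rho P+M\delta_N+\sqrt\kappa P\big)+(1+\kappa^{-1/2})\,r_k(y)^2 .$$
For any $X$ and $E$,
$$q(X+E)\le q(X)+\sqrt\kappa\|X\|_F^2+(1+\kappa^{-1/2})\|E\|_F^2 .$$
Taking $X$ to consist of nearest points gives $q(y_1,\dots,y_K)\le\sum_k\psi_k(y_k)$.

For $\lambda>0$, apply the quoted theorem with $n=2mN$ and $f_k(u)=\exp\big(-\psi_k(\sqrt{\lambda/2}\,u)/\lambda\big)$. It yields $\prod_k\int e^{-\psi_k/\lambda}\le(\pi\lambda)^{MN}$. By Gibbs' inequality,
$$\sum_kh(\tilde Y_k)\le\frac1\lambda\sum_k\mathbb E\psi_k(\tilde Y_k)+MN\log(\pi\lambda).$$
Since $r_k(\tilde Y_k)\le\|\tilde\Omega_k\|_F$, the sum of expectations is at most $MN\lambda$ for the choice
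$$\lambda=\tfrac PM(\rho+2\sqrt\kappa+\kappa)+\delta_N .$$
Substituting in (14), we obtain for every $\sigma$ and every $\Delta\ge\Delta_{\min}$
$$C_{\rm sep}(\Delta)\le\log\det(\sigma^{-2}H^HH)+M\log\Big(\tfrac PM(\rho+2\sqrt\kappa+\kappa)\Big).\tag{15}$$
Letting $\sigma\to0$ and comparing with (12) and (13) proves both (3) and the formula for $F$. ∎

## VI. Case Studies

### A. JCAS with response matrix estimation

Let $G(\theta)=\theta$ be a $T\times M$ matrix with i.i.d. $\mathcal{CN}(0,1)$ entries. Assumption 1 holds with $d(Q)=T\sigma_\upsilon^2\operatorname{tr}Q^{-1}$. The model is isotropic, and $Q^\star=\frac PMI$ is the unique sensing-optimal covariance. Write $A=\frac{P}{M\sigma^2}H^HH$.

*Sensing-optimal point.* For single-antenna encoders, the sum of the bounds in (1) is largest when $\tau_k$ is proportional to $A_{kk}$. Thus
$$C(\Delta_{\min})=C^{\rm av}_{\rm sep}(\Delta_{\min})=\log\det(I+A),\qquad C_{\rm sep}(\Delta_{\min})=\log(1+\operatorname{tr}A).$$
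With four orthogonal streams at 20 dB each, the rate falls from 26.6 to 8.6 bits per channel use, although the streams do not interfere at the user.

*Capacity-MSE trade-off.* For equal groups, the eigenvalues of $Q_\rho$ give
$$\frac\Delta{\Delta_{\min}}=1+\frac{(K-1)\rho^2}{(1-\rho)(1+(K-1)\rho)} .$$
If $\operatorname{rank}H=M$, both $C(\Delta)$ and $C^{\rm av}_{\rm sep}(\Delta)$ equal $\log\det A+o(1)$ at high SNR. For $\Delta>\Delta_{\min}$, the loss therefore tends to $M\log(1/\rho)$, which is positive for every finite $\Delta$. For two encoders it equals $\frac M2\log\frac{\Delta}{\Delta-\Delta_{\min}}$.

*Finite SNR.* Take two equal groups, $A=aI$ and $\gamma=\sqrt{1-\rho^2}$. Use Lemma 2 with $Q_0=0$ and two equal slots with
$$D^{(1,2)}=\tfrac P{2M}\operatorname{diag}\big((1\pm\gamma)I,\ (1\mp\gamma)I\big).$$
The resulting covariances have diagonal blocks $\frac PMI$ and an off-diagonal block of norm at most $\rho P/M$. They are admissible by (13). Together with (15), where $\kappa=1/a$, this gives
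$$\tfrac M2\log(1+2a+\rho^2a^2)\le C_{\rm sep}(\Delta)\le M\log(1+2\sqrt a+\rho a).$$
By Cauchy–Schwarz, $(1+2\sqrt a+\rho a)^2\le4(1+2a+\rho^2a^2)$. The bounds are thus within one bit per antenna, at every SNR and every $\Delta\ge\Delta_{\min}$.

### B. JCAS with coherent illumination

Let $K=M=2$ and $G(\theta)=\theta\,[1\ \ 1]$ with $\theta\sim\mathcal{CN}(0,1)$. Then $d(Q)=\sigma_\upsilon^2/(\mathbf 1^TQ\mathbf 1)$, which is not isotropic. Put $x=\Delta_{\min}/\Delta<1$. The sensing constraint reads $\mathbf 1^TQ\mathbf 1\ge2Px$, and it implies
$$P(x-\tfrac12)\le\operatorname{Re}Q_{12}\le P/2 .$$

The off-diagonal entries of $Q_0+\mathcal E(D)$ fill a disc of radius $\sqrt{\det D}$. Hence $\det D\le P^2(1-x)^2/4$ in (2). Equality holds for $D=\frac{P(1-x)}2I$ and $Q_0=\frac{Px}2\mathbf 1\mathbf 1^T$.

In Proposition 1, testing $D\preceq Q$ against the vector $(1,-1)$ gives $\operatorname{tr}D\le2P(1-x)$. For $x\ge\frac12$, the choice $D=P(1-x)I$ and $Q=D+P(x-\frac12)\mathbf 1\mathbf 1^T$ is feasible, so the largest determinant is $P^2(1-x)^2$.

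Consequently, if $\operatorname{rank}H=2$ and $\Delta_{\min}<\Delta\le2\Delta_{\min}$, the gap $C^{\rm av}_{\rm sep}(\Delta)-C_{\rm sep}(\Delta)$ tends to exactly two bits at high SNR.

## VII. Conclusion

The absence of a DRT in [1], and the equivalence of maximal and average sensing risk, depend on joint encoding. Under Assumption 1, we found the exact cost of separate deterministic encoders at a unique sensing-optimal covariance, and at high SNR in the two cases of Theorem 2.

The exact curve at finite SNR remains open. So does the high-SNR curve for three or more encoders outside case (b). Our converses concern a guarantee for every transmitted waveform. They do not apply when encoders randomize and the risk is averaged over that randomness.

## Appendix A: Proof of Lemma 1

If $X'X'^H\preceq XX^H$, then $X'=XV$ for some $V$ with $\|V\|\le1$. From $Z$, the sensor can form $ZV+\sigma_\upsilon\Xi(I-V^HV)^{1/2}$. Given $\theta$, this has the law of the observation under $X'$. Hence $e_N$ is well defined and non-increasing.

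The finite convex function $d$ is continuous on positive definite matrices. By monotone convergence, $d(Q)=\sup_{\alpha>0}d(Q+\alpha I)$ for all $Q\succeq0$. So $d$ is lower semicontinuous, and $\mathcal S_\Delta$ is compact and convex.

If $Q_N\to Q\succ0$, then for each $\alpha\in(0,1)$ we eventually have $(1-\alpha)Q\preceq Q_N\preceq(1+\alpha)Q$. Monotonicity and Assumption 1 give $e_N(Q_N)\to d(Q)$. The same holds along subsequences, which proves part 1.

If part 2 failed, a subsequence of empirical covariances $Q_N$ would converge to some $Q\notin\mathcal S_\Delta$ with $\operatorname{tr}Q\le P$. For each $\alpha>0$, eventually $Q_N\preceq Q+\alpha I$. Therefore
$$d(Q+\alpha I)\le\limsup e_N(Q_N)\le\Delta .$$
This gives $d(Q)\le\Delta$, a contradiction. ∎

## Appendix B: Proof of Proposition 1

For the converse, Lemma 1 and convexity give, for each $\alpha>0$,
$$N\,\mathbb E\xi_N(w)\ge\mathbb E\,e_N(\hat Q+\alpha I)\ge d(\mathbb E\hat Q+\alpha I)-o(1).$$
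Every limit point of $\mathbb E\hat Q$ therefore lies in $\mathcal S_\Delta$. The matrix $D=\langle X-\mathbb EX\rangle$ is block diagonal and satisfies $D\preceq\mathbb E\hat Q$. The Gaussian entropy bound gives $\mathrm I(X;Y)\le Nc(D)$, and Fano's inequality completes the converse.

For achievability, use the construction of Lemma 2 with one slot and $Q_0=Q-D$. The off-diagonal Gram blocks of independent random codewords are $o(N)$ in probability. Hence some sequence of reliable codes has $\hat Q(w)\to(1-\alpha)Q+\frac{\alpha P}MI$ in probability over $w$.

Every $\hat Q(w)$ has trace at most $P$ and dominates $\frac{\alpha P}MI$, so $e_N(\hat Q(w))$ is uniformly bounded for large $N$. The scaled average risk is thus asymptotically at most $\Delta/(1-\alpha)$. Now let $\alpha\to0$. ∎
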